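# A Short Proof of the Asymptotic Properties of Location-Scale Regression Estimators under Left Truncation

Claude

*Autonomous unpublished manuscript*

## Abstract

Aliouche, Sadki, and Benseradj (2026) obtained strong uniform consistency rates and asymptotic normality for kernel L-estimators of $m$ and $\sigma$ in the model $Y=m(X)+\sigma(X)\epsilon$, when $Y$ is left truncated by an independent variable $T$. We give a short, self-contained proof of both results in their setting. The data are iid, the joint and covariate densities are smooth, the conditional density is bounded below over the relevant quantiles, and $T$ falls below the support of $Y$ with positive probability. The proof rests on one finite-sample identity: up to a common factor, the Lynden-Bell weight of an observation is the conditional probability that its truncation time lies below the support of $Y$. Jensen's inequality then reduces the uniform rate to a Chernoff bound for an ordinary iid sum. No limit theorem for the product-limit estimator is used, and the score function need not be smooth.

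*Keywords:* asymptotic normality; L-functionals; location-scale regression; Lynden-Bell estimator; random left truncation; strong uniform consistency.

## 1. Introduction

In many regression problems the covariate affects the spread of the response as well as its level. A standard model for this is

$$Y=m(X)+\sigma(X)\epsilon, \tag{1}$$

with $\epsilon$ independent of $X$ and with $m$ and $\sigma$ unknown. Kernel estimators of conditional functionals were studied by Härdle, Janssen, and Serfling (1988) for complete data. Van Keilegom and Akritas (1999) estimated $m$ and $\sigma$ by L-functionals under censoring.

Under left truncation, a subject enters the sample only if $Y\ge T$. The usual correction weights each observation by the reciprocal of the Lynden-Bell (1971) estimator $G_n$ of the distribution function (df) of $T$. Ould-Saïd and Lemdani (2006) used these weights for the conditional mean, and Lemdani, Ould-Saïd, and Poulin (2009) for the conditional df. Aliouche, Sadki, and Benseradj (2026), cited below as ASB, built estimators of $m$ and $\sigma$ on the latter. Their main results are strong uniform consistency rates (their Theorem 1) and asymptotic normality (their Theorems 4 and 5).

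The weights depend on the whole sample, and this is the main difficulty. The established method replaces $G_n$ and the estimated truncation probability by their limits, using the asymptotic theory of Woodroofe (1985) and He and Yang (1998), and then studies the resulting pseudo-estimator. Ould-Saïd, Yahia, and Necir (2009, Section 5) set out these steps for mixing data. ASB obtain their Theorem 1 by quoting the uniform rate of Lemdani *et al.* (2009).

We show that the uniform rate needs no such replacement. After rescaling, a sum with Lynden-Bell weights is exactly a conditional expectation of an iid sum. It therefore has the same mean as that sum and obeys the same exponential bounds. This proves Theorem 1 of ASB directly, and the same identity gives their Theorems 4 and 5. The assumptions are theirs, with the smoothness of the covariate density made explicit (Remark 1).

The identity comes from a known fact: given the unordered truncation times, all admissible ways of pairing them with the responses are equally likely, and a pairing can be drawn one risk set at a time. See Efron and Petrosian (1999, Sections 2 and 3). Tenzer, Mandel, and Zuk (2019) use the resulting pairing probabilities in tests of independence, and Keiding and Gill (1990) develop the related Markov structure. Transferring exponential bounds by Jensen's inequality is a device of Hoeffding (1963). We have not found these ideas combined to obtain rates under truncation. The covering argument and the handling of L-functionals are standard (for the latter, see Serfling 1980).

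Section 2 defines the estimators, Section 3 states the results, Section 4 contains the proofs, and Section 5 concludes.

## 2. Model and estimators

Let $(X,Y)$ have density $f$, and let $T$ be independent of $(X,Y)$ with continuous df $G$. Write $F$ for the df of $Y$, $\overline F=1-F$, and $a=\inf\{y:F(y)>0\}$. As in ASB, we assume $a>0$ and $G(a)>0$. With $\alpha=\mathbb P(T\le Y)$, the observed triples $(X_i,Y_i,T_i)$, $i\ge1$, are iid under $\mathbf P$ with law

$$\alpha^{-1}\mathbb 1_{\{t\le y\}}\,f(x,y)\,dx\,dy\,dG(t). \tag{2}$$

Put $p=G(a)/\alpha$. Since $Y\ge a$, every bounded $g$ satisfies

$$\mathbf E\big[\mathbb 1_{\{T_1\le a\}}\,g(X_1,Y_1)\big]=p\iint g\,f. \tag{3}$$

Thus the observations with $T_i\le a$ form a subsample free of truncation bias.

Define

$$F_1(x,y)=\int_{-\infty}^y f(x,t)\,dt,\qquad v(x)=F_1(x,\infty),\qquad F(y|x)=\frac{F_1(x,y)}{v(x)},\qquad f(y|x)=\frac{f(x,y)}{v(x)}.$$

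Let $Q_x(s)=\inf\{y:F(y|x)\ge s\}$. For a score function $J$, the location and scale functionals are

$$m(x)=\int_0^1Q_x(s)J(s)\,ds,\qquad \sigma^2(x)=\int_0^1Q_x(s)^2J(s)\,ds-m^2(x). \tag{4}$$

Let $R(t)=\#\{i\le n:T_i\le t\le Y_i\}$ be the size of the risk set at $t$. The Lynden-Bell estimator is

$$G_n(t)=\prod_{j\le n:\,T_j>t}\Big(1-\frac1{R(T_j)}\Big).$$

For a kernel $k$, a df $K_0$ and a bandwidth $h=h_n$, put $k_i=k((x-X_i)/h)$ and

$$\hat F(y|x)=\frac{\sum_iG_n(Y_i)^{-1}\,k_i\,K_0\big((y-Y_i)/h\big)}{\sum_iG_n(Y_i)^{-1}\,k_i}, \tag{5}$$

where the sums run over those $i\le n$ with $G_n(Y_i)\neq0$. In ASB both sums carry a common factor containing an estimator of $\alpha$, which cancels. The estimators $\hat m(x)$ and $\hat\sigma(x)$ are given by (4), with the quantile function $\hat Q_x$ of $\hat F(\cdot|x)$ in place of $Q_x$.

## 3. Assumptions and main results

Let $\Omega$ be a compact subset of $\{v>0\}$.

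**(A1)** $h\to0$ and $nh/\log n\to\infty$.

**(A2)** $k$ and $k_0=K_0'$ are $\mathcal C^1$ probability densities with compact support and mean zero.

**(A3)** $f$ is bounded and $\mathcal C^2$ on $\mathbb R^2$, and $v$ is $\mathcal C^2$ near $\Omega$.

**(M1)** $J$ is a probability density that vanishes outside $[s_0,s_1]\subset[0,1]$.

**(M2)** $\inf_{x\in\Omega}\inf_{s_0\le s\le s_1}f(Q_x(s)|x)>0$.

**Remark 1.** ASB do not list the condition on $v$ in (A3), but they use it in the Taylor expansion that gives their equation (28). They also take the continuity of $v$ for granted when they bound $v$ below on $\Omega$. In model (1), continuity of $v$ and the condition on $f$ already imply that $v$ is $\mathcal C^2$ near $\Omega$ (Lemma 6). All our other assumptions are among theirs. We do not need their differentiability of $J$, their condition $\sqrt{nh}/\log n\to\infty$, or their condition on the right endpoints of $F$ and $G$.

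### 3.1. The weights as conditional probabilities

Let $\mathcal G$ be the $\sigma$-field generated by the pairs $(X_i,Y_i)$, $i\le n$, and the *unordered* set $\{T_1,\dots,T_n\}$. Define

$$W_i=\prod_{j\le n:\ a<T_j\le Y_i}\Big(1-\frac1{R(T_j)}\Big)\in[0,1].$$

Then $G_n(a)=W_i\,G_n(Y_i)$. So whenever $G_n(a)>0$, the weights in (5) are proportional to the $W_i$.

**Proposition 1.** *Under (2), for all $n$ and $i\le n$,*

$$W_i=\mathbf P(T_i\le a\mid\mathcal G).$$

### 3.2. Strong consistency

**Theorem 1.** *Under (A1)–(A3), (M1) and (M2), $\mathbf P$-almost surely,*

$$\sup_{x\in\Omega}|\hat m(x)-m(x)|+\sup_{x\in\Omega}|\hat\sigma(x)-\sigma(x)|=O\Big(\max\Big\{\sqrt{\frac{\log n}{nh}},\,h^2\Big\}\Big).$$

### 3.3. Asymptotic normality

For a $\mathcal C^1$ function $\varphi$, put $\rho(y)=\varphi'(y)J(F(y|x))$ and

$$\Delta_\varphi^2(x)=\frac{\alpha\int k^2}{v^2(x)}\int_a^\infty\Big[\int_0^t\rho(y)\,dy-\int_0^\infty\big(1-F(y|x)\big)\rho(y)\,dy\Big]^2\frac{f(x,t)}{G(t)}\,dt.$$

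**Theorem 2.** *Assume (A1)–(A3), (M1), (M2) and $nh^5\to0$. For every $x\in\Omega$,*

$$\sqrt{nh}\,\big(\hat m(x)-m(x)\big)\xrightarrow{\mathcal D}\mathcal N\big(0,\Delta^2_{\varphi_1}(x)\big),\qquad \sqrt{nh}\,\big(\hat\sigma(x)-\sigma(x)\big)\xrightarrow{\mathcal D}\mathcal N\big(0,\Delta^2_{\varphi_2}(x)\big),$$

*where $\varphi_1(y)=y$ and $\varphi_2(y)=(y-m(x))^2/(2\sigma(x))$.*

These are the variances in Theorems 4 and 5 of ASB.

**Remark 2.** ASB reach normality through almost sure representations with remainder $O(\max\{\log n/(nh),h^2\})$ (their Proposition 1 and Theorems 2 and 3). We neither use nor reprove these. Their derivation contains terms bounded only by $O(n^{-1/2})$, in their (25) and (27), which that remainder does not cover when, for example, $h=n^{-1/3}$.

## 4. Proofs

Throughout, $C$ denotes a constant that may change from line to line.

### 4.1. Strong consistency

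**Proof of Proposition 1.** The $T_j$ are almost surely distinct. By (2), the law of the sample is $\prod_i\mathbb 1_{\{t_i\le y_i\}}$ times a measure invariant under permutations of $t_1,\dots,t_n$. Given $\mathcal G$, the assignment of the truncation times to the indices is therefore uniform among the assignments with $T_i\le Y_i$ for all $i$.

Build such an assignment by handing out the times in decreasing order. The time $t$ may go to any unserved index with $Y_i\ge t$. Every larger time went to an index with $Y_i\ge t$, so the number of choices is

$$\#\{i:Y_i\ge t\}-\#\{j:T_j>t\}=R(t),$$

whatever the earlier choices were. Hence a uniform assignment is obtained by choosing uniformly at each step. Index $i$ receives a time $\le a$ exactly when it is passed over at every time in $(a,Y_i]$. This has probability $W_i$. ∎

The first lemma excludes "holes" above $a$. Their probability is studied by Strzalkowska-Kominiak and Stute (2010).

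**Lemma 1.** *Almost surely, $G_n(a)>0$ for all large $n$.*

*Proof.* Say that $i$ *covers* $j$ if $T_i\le a<T_j\le Y_i$. In that case $R(T_j)\ge2$ once $n\ge\max(i,j)$. Given $T_j=t>a$, the other indices cover $j$ independently, each with probability $p\overline F(t)$, by (3). Also $T_j$ has law $\alpha^{-1}\overline F\,dG$. So the expected number of $j$ with $T_j>a$ that no earlier index covers is

$$\sum_{j\ge1}\int_a^\infty\big(1-p\overline F\big)^{j-1}\alpha^{-1}\overline F\,dG\le\frac1{\alpha p}.$$

Almost surely there are finitely many such $j$, and each is covered by a later index because $\overline F(T_j)>0$. From then on, no factor of $G_n(a)$ vanishes. ∎

For $y\in(-\infty,\infty]$, define

$$A_n(x,y)=\frac1{pnh}\sum_{i=1}^nW_i\,k_i\,K_0\Big(\frac{y-Y_i}h\Big).$$

By Lemma 1, for all large $n$ and wherever $A_n(x,\infty)>0$,

$$\hat F(y|x)-F(y|x)=\frac{A_n(x,y)-F(y|x)A_n(x,\infty)}{A_n(x,\infty)}. \tag{6}$$

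Put $r_n=\sqrt{\log n/(nh)}$.

**Lemma 2.** *Let $I$ be a compact interval. Uniformly on $S=\Omega\times(I\cup\{\infty\})$,*

$$\mathbf EA_n-F_1=O(h^2)\qquad\text{and}\qquad A_n-\mathbf EA_n=O(r_n)\quad\text{a.s.}$$

*Proof.* Fix $(x,y)\in S$ and consider the iid variables $U_i=\mathbb 1_{\{T_i\le a\}}k_iK_0((y-Y_i)/h)$. Proposition 1 gives

$$pnh\,A_n(x,y)=\mathbf E\Big[\sum_{i=1}^nU_i\,\Big|\,\mathcal G\Big]. \tag{7}$$

Hence, by (3),

$$\mathbf EA_n(x,y)=\iint k(u)k_0(z)F_1(x-hu,y-hz)\,du\,dz.$$

The function $F_1(x,y)=\int_a^yf(x,t)\,dt$ is $\mathcal C^2$ on $\mathbb R^2$, and $F_1(\cdot,\infty)=v$ is $\mathcal C^2$ near $\Omega$. Taylor's formula and (A2) give the first claim.

Next, $0\le U_i\le\sup k$ and $\mathbf EU_i^2\le Ch$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $\mathbf Ee^{\lambda(U_i-\mathbf EU_i)}\le e^{C\lambda^2h}$ for $|\lambda|\le1/\sup k$. By (7) and Jensen's inequality,

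$$\mathbf E\exp\{\lambda pnh(A_n-\mathbf EA_n)\}\le\mathbf E\exp\Big\{\lambda\sum_i(U_i-\mathbf EU_i)\Big\}\le e^{C\lambda^2nh}.$$

Take $\lambda=\pm r_n$, which tends to zero by (A1). Markov's inequality gives

$$\mathbf P\big(|A_n-\mathbf EA_n|>Lr_n\big)\le2n^{C-pL}.$$

Choose $L$ with $pL\ge C+8$. By the Borel–Cantelli lemma, almost surely for large $n$, the bound $|A_n-\mathbf EA_n|\le Lr_n$ holds at all $O(n^6)$ points of an $n^{-3}$-net of $S$. As $0\le W_i\le1$, both $A_n$ and $\mathbf EA_n$ are Lipschitz with constant $O(h^{-2})=O(n^2)$. Passing from the net to $S$ therefore costs $O(1/n)=o(r_n)$. ∎

**Lemma 3.** *There are $c,\eta>0$ and a compact interval $I$ such that, for all $x\in\Omega$,*

$$I_x:=[Q_x(s_0)-\eta,\ Q_x(s_1)+\eta]\subset I\qquad\text{and}\qquad f(\cdot|x)\ge c\ \text{ on }I_x.$$

*Proof.* By (M2), the continuous density $f(\cdot|x)$ is positive at $Q_x(s_0)$ and $Q_x(s_1)$. It thus has mass on both sides of each, so $0<s_0$ and $s_1<1$. A flat stretch of $F(\cdot|x)$ between these points would begin at a quantile where the density is zero, contrary to (M2). So (M2) bounds $f(\cdot|x)$ below on all of $[Q_x(s_0),Q_x(s_1)]$.

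By Dini's theorem, there is $B$ with $F(B|x)>s_1$ for all $x\in\Omega$, so these intervals lie in $[a,B]$. Take $I=[a-1,B+1]$ and use the uniform continuity of $f(y|x)$ on $\Omega\times I$. ∎

**Proof of Theorem 1.** Let $\delta_n(x)=\sup_{y\in I}|\hat F(y|x)-F(y|x)|$. By (6), Lemma 2 and $\inf_\Omega v>0$,

$$\sup_{x\in\Omega}\delta_n(x)=O(r_n+h^2)\quad\text{a.s.}$$

If $\delta_n(x)/c<t\le\eta$ and $s\in[s_0,s_1]$, then Lemma 3 gives

$$\hat F(Q_x(s)-t\,|\,x)\le s-ct+\delta_n(x)<s<s+ct-\delta_n(x)\le\hat F(Q_x(s)+t\,|\,x).$$

Hence $|\hat Q_x-Q_x|\le\delta_n(x)/c$ on $[s_0,s_1]$ as soon as $\delta_n(x)<c\eta$.

Let $\xi$ have density $J$. Then $m(x)$ and $\sigma(x)$ are the mean and standard deviation of $Q_x(\xi)$, while $\hat m(x)$ and $\hat\sigma(x)$ are those of $\hat Q_x(\xi)$. Changing a random variable by at most $d$ changes its mean and its standard deviation by at most $d$. Therefore

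$$\max\big\{|\hat m(x)-m(x)|,\ |\hat\sigma(x)-\sigma(x)|\big\}\le\delta_n(x)/c, \tag{8}$$

and the theorem follows. ∎

### 4.2. Asymptotic normality

Fix $x\in\Omega$ and assume $nh^5\to0$. Since $f$ and $v$ are continuous, Scheffé's lemma gives $\int|f(x',t)-f(x,t)|\,dt\to0$ as $x'\to x$. So, for uniformly bounded functions $z_n$ and $j=1,2$,

$$\frac1h\,\mathbf E\big[k_1^j\,z_n(Y_1)\big]=\frac{\int k^j}{\alpha}\int z_n(t)G(t)f(x,t)\,dt+o(1). \tag{9}$$

**Lemma 4.** $\delta_n(x)=O_{\mathbf P}((nh)^{-1/2})$.

*Proof.* Let $e_i$ be independent random signs. By (7), Jensen's inequality and symmetrization,

$$pnh\,\mathbf E\sup_y|A_n-\mathbf EA_n|\le\mathbf E\sup_y\Big|\sum_i(U_i-\mathbf EU_i)\Big|\le2\,\mathbf E\sup_y\Big|\sum_ie_iU_i\Big|.$$

The factor $K_0((y-Y_i)/h)$ lies in $[0,1]$ and is nonincreasing in $Y_i$. By Abel summation, the last supremum is at most the largest absolute partial sum of the terms $e_i\mathbb 1_{\{T_i\le a\}}k_i$, arranged by increasing $Y_i$. Doob's $L^2$ inequality, applied conditionally on the data, bounds its expectation by $2(n\mathbf Ek_1^2)^{1/2}=O(\sqrt{nh})$. The result follows from (6) and the bias bound of Lemma 2. ∎

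Put $w_i=G(a)/G(Y_i)=\mathbf P(T_i\le a\mid X_i,Y_i)$ and $D_i=W_i-w_i$.

**Lemma 5.** *If $Z_i=g_n(X_i,Y_i)$ and $|Z_i|\le Ck_i$, then $\mathbf E\big(\sum_iZ_iD_i\big)^2=o(nh)$.*

*Proof.* Given all the pairs $(X_j,Y_j)$, the indicators $\mathbb 1_{\{T_i\le a\}}$ are independent with means $w_i$. For bounded coefficients $b_i$ depending only on $Y_1,\dots,Y_n$, Proposition 1 and Jensen's inequality therefore give

$$\mathbf E\Big(\sum_ib_iD_i\Big)^2\le\mathbf E\Big(\sum_ib_i\big(\mathbb 1_{\{T_i\le a\}}-w_i\big)\Big)^2\le\mathbf E\sum_ib_i^2. \tag{10}$$

We first show that $\mathbf E|D_1|\to0$. Arrange the indices by increasing $Y_i$ and cut them into $\lceil n/\ell\rceil$ consecutive blocks $\mathcal B$ of size at most $\ell=\lceil\sqrt n\rceil$. Along this order, $W_i$ and $w_i$ are nonincreasing in $[0,1]$, so the oscillations of $D_i$ on the blocks add up to at most 2. Comparing each $D_i$ with its block average gives

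$$\sum_i|D_i|\le\sum_{\mathcal B}\Big|\sum_{i\in\mathcal B}D_i\Big|+2\ell.$$

By (10) and exchangeability, $n\mathbf E|D_1|\le\lceil n/\ell\rceil\sqrt\ell+2\ell=o(n)$.

Now condition on all the pairs $(Y_j,T_j)$. The $D_i$ are then fixed, and the $X_i$ are independent, the law of $X_i$ depending only on $Y_i$. Write $\bar Z_i=\mathbf E(Z_i|Y_i)$. Splitting into conditional mean and variance, and using (10),

$$\mathbf E\Big(\sum_iZ_iD_i\Big)^2\le n\mathbf E\bar Z_1^2+n\mathbf E\big[Z_1^2D_1^2\big]\le Cn\,\mathbf E\big[k_1z_n(Y_1)\big],$$

where $z_n(Y_1)=\mathbf E(k_1+|D_1|\mid Y_1)$. The functions $z_n$ are uniformly bounded, and $\mathbf Ez_n(Y_1)\to0$. By continuity of $f$, the density of $Y_1$ is positive wherever $f(x,\cdot)$ is. Hence $z_n\to0$ in measure for $f(x,t)\,dt$, and (9) gives $\mathbf E[k_1z_n(Y_1)]=o(h)$. ∎

**Proof of Theorem 2.** Write $\delta=\delta_n(x)$. For $\varphi\in\{\varphi_1,\varphi_2\}$, put

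$$\theta_n(\varphi)=\int_0^1\big[\varphi(\hat Q_x(s))-\varphi(Q_x(s))\big]J(s)\,ds.$$

Then $\theta_n(\varphi_1)=\hat m-m$. By (8),

$$\theta_n(\varphi_2)=\hat\sigma-\sigma+\frac{(\hat\sigma-\sigma)^2+(\hat m-m)^2}{2\sigma}=\hat\sigma-\sigma+O(\delta^2).$$

In view of Lemma 4, it suffices to find the limit law of $\sqrt{nh}\,\theta_n(\varphi)$.

When $\delta<c\eta$, all the quantiles involved lie in $I_x$. Since $y<\hat Q_x(s)$ is equivalent to $\hat F(y|x)<s$, and likewise for $Q_x$, Fubini's theorem gives

$$\theta_n(\varphi)=-\int_{I_x}\varphi'(y)\int_0^{\hat F(y|x)-F(y|x)}J\big(F(y|x)+u\big)\,du\,dy. \tag{11}$$

Replace $J(F(y|x)+u)$ by $J(F(y|x))$. By the substitution $s=F(y|x)$ and Lemma 3, the error is at most

$$C\delta\sup_{|u|\le\delta}\int|J(s+u)-J(s)|\,ds.$$

This is $o_{\mathbf P}((nh)^{-1/2})$, by Lemma 4 and the continuity of translation in $L^1$. The function $\rho$ is integrable and vanishes outside $I_x$, so (6) yields

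$$\sqrt{nh}\,\theta_n(\varphi)=\frac1{pA_n(x,\infty)}\cdot\frac1{\sqrt{nh}}\sum_iW_iZ_i+o_{\mathbf P}(1),$$

where

$$Z_i=k_i\psi_n(Y_i),\qquad\psi_n(t)=\int\rho(y)\Big[F(y|x)-K_0\Big(\frac{y-t}h\Big)\Big]dy.$$

The $\psi_n$ converge boundedly to $\psi(t)=\int\rho(y)[F(y|x)-\mathbb 1_{\{y>t\}}]\,dy$, which is the bracket in the definition of $\Delta^2_\varphi$.

By Lemma 5, we may replace $W_i$ by $w_i$. The variables $w_iZ_i$ are iid and uniformly bounded. By Lemma 2, their mean is

$$\mathbf E[w_1Z_1]=\mathbf E[W_1Z_1]=ph\int\rho(y)\big[F(y|x)\,\mathbf EA_n(x,\infty)-\mathbf EA_n(x,y)\big]dy=O(h^3).$$

This contributes $O(\sqrt{nh^5})=o(1)$ to the normalized sum. By (9),

$$\frac1h\,\mathbf E(w_1Z_1)^2\longrightarrow\frac{G(a)^2\int k^2}{\alpha}\int_a^\infty\psi^2(t)\frac{f(x,t)}{G(t)}\,dt=p^2v^2(x)\,\Delta_\varphi^2(x).$$

Lindeberg's condition holds because the summands are bounded and $nh\to\infty$. Finally $A_n(x,\infty)\to v(x)$ by Lemma 2, and Slutsky's lemma completes the proof. ∎

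### 4.3. Two complements on the assumptions

The proofs above are complete under the assumptions of Section 3. The next lemma only justifies the statement in Remark 1.

**Lemma 6.** *In model (1), if $f$ is $\mathcal C^2$ and $v$ is continuous, then $v$ is $\mathcal C^2$ on $\{v>0\}$.*

*Proof.* We use the convergence of types theorem (Billingsley 1995, Theorem 14.2). It states that if $V_n\Rightarrow V$ and $\beta_n+\gamma_nV_n\Rightarrow V'$, with $\gamma_n>0$ and both limits nondegenerate, then $(\beta_n,\gamma_n)$ converges to the unique pair $(\beta,\gamma)$ with $\gamma>0$ for which $V'$ has the law of $\beta+\gamma V$.

Fix $x_0$ with $v(x_0)>0$ and put $g=f(x_0,\cdot)$. By Scheffé's lemma, $x\mapsto F(\cdot|x)$ is weakly continuous near $x_0$. By (1), for almost every such $x$, this law is an increasing affine image of the law of $\epsilon$. Convergence of types extends this to every $x$ near $x_0$ and makes the affine maps continuous. Thus

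$$f(x,y)=\lambda\,g(\beta+\gamma y),\qquad v(x)=v(x_0)\lambda/\gamma,$$

where $(\lambda,\beta,\gamma)\to(1,0,1)$ as $x\to x_0$.

The functions $g$, $g'$ and $yg'$ are linearly independent. Otherwise $g$ would be an exponential, or a multiple of a power of $|y-y_0|$ on each side of some $y_0$, and could not be both integrable and nonzero. So there are $y_1,y_2,y_3$ for which the $\mathcal C^2$ map $(\lambda,\beta,\gamma)\mapsto(\lambda g(\beta+\gamma y_j))_{j\le3}$ has an invertible derivative at $(1,0,1)$. By the inverse function theorem, $(\lambda,\beta,\gamma)$ is a $\mathcal C^2$ function of $(f(x,y_j))_{j\le3}$, and hence of $x$. ∎

**Remark 3.** The proof of Lemma 3 shows that (A3) and (M2) force $0<s_0<s_1<1$, here as in ASB. For bounded $J$, however, Theorem 1 holds without (M2), provided that $s_1<1$ or that $Y$ is bounded. In either case there is $B$ such that, almost surely for large $n$, $Q_x$ and $\hat Q_x$ map $(0,s_1]$ into $[0,B]$ for all $x\in\Omega$. Apply Lemma 2 and (11) on $[0,B]$, with $\varphi(y)=y$ and $\varphi(y)=y^2$. This gives the rate for $\hat m$ and $\hat\sigma^2$. The rate for $\hat\sigma$ follows because $f(y|x)\le C$ implies $Q_x(s')-Q_x(s)\ge(s'-s)/C$ for $s'>s$, and hence $\inf_\Omega\sigma>0$.

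## 5. Conclusion and discussion

Up to a common factor, a sum with Lynden-Bell weights is a conditional expectation of the corresponding sum over the subsample $\{T_i\le a\}$. The uniform rates for $\hat m$ and $\hat\sigma$ then follow from the usual complete-data argument and one application of Jensen's inequality. For asymptotic normality, the same identity shows that the estimated weights may be replaced by the true ones.

The argument depends on three features of the model: the observations are iid, $T$ is independent of $(X,Y)$, and $G(a)>0$. It does not cover dependent data, or the case in which the supports of $T$ and $Y$ have the same left endpoint.

## References

Aliouche S, Sadki O, Benseradj H (2026). "Asymptotic Properties of the Location-Scale Regression Estimators for Left Truncated Data." *Austrian Journal of Statistics*, **55**, 153–186.

Billingsley P (1995). *Probability and Measure*. 3rd edition. Wiley, New York.

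Efron B, Petrosian V (1999). "Nonparametric Methods for Doubly Truncated Data." *Journal of the American Statistical Association*, **94**, 824–834. arXiv:astro-ph/9808334.

Härdle W, Janssen P, Serfling R (1988). "Strong Uniform Consistency Rates for Estimators of Conditional Functionals." *The Annals of Statistics*, **16**, 1428–1449.

He S, Yang G (1998). "Estimation of the Truncation Probability in the Random Truncation Model." *The Annals of Statistics*, **26**, 1011–1027.

Hoeffding W (1963). "Probability Inequalities for Sums of Bounded Random Variables." *Journal of the American Statistical Association*, **58**, 13–30.

Keiding N, Gill RD (1990). "Random Truncation Models and Markov Processes." *The Annals of Statistics*, **18**, 582–602.

Lemdani M, Ould-Saïd E, Poulin N (2009). "Asymptotic Properties of a Conditional Quantile Estimator with Randomly Truncated Data." *Journal of Multivariate Analysis*, **100**, 546–559.

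Lynden-Bell D (1971). "A Method of Allowing for Known Observational Selection in Small Samples Applied to 3CR Quasars." *Monthly Notices of the Royal Astronomical Society*, **155**, 95–118.

Ould-Saïd E, Lemdani M (2006). "Asymptotic Properties of a Nonparametric Regression Function Estimator with Randomly Truncated Data." *Annals of the Institute of Statistical Mathematics*, **58**, 357–378.

Ould-Saïd E, Yahia D, Necir A (2009). "A Strong Uniform Convergence Rate of a Kernel Conditional Quantile Estimator under Random Left-Truncation and Dependent Data." *Electronic Journal of Statistics*, **3**, 426–445.

Serfling RJ (1980). *Approximation Theorems of Mathematical Statistics*. Wiley, New York.

Strzalkowska-Kominiak E, Stute W (2010). "On the Probability of Holes in Truncated Samples." *Journal of Statistical Planning and Inference*, **140**, 1519–1528.

Tenzer Y, Mandel M, Zuk O (2019). "Testing Independence under Biased Sampling." arXiv:1912.05769.

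Van Keilegom I, Akritas MG (1999). "Transfer of Tail Information in Censored Regression Models." *The Annals of Statistics*, **27**, 1745–1784.

Woodroofe M (1985). "Estimating a Distribution Function with Truncated Data." *The Annals of Statistics*, **13**, 163–177.
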